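# Control by Deleting Players from Weighted Voting Games: A Complete Complexity Classification for Three Power Indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted voting games describe decision-making bodies whose members hold unequal numbers of votes. In control by deleting players, one removes a nonempty set of players, within a given budget, in order to decrease, nonincrease, maintain, nondecrease, or increase the power of a distinguished player. Kaczmarek and Rothe proved $\mathrm{NP}^{\mathrm{PP}}$-completeness for the first three goals when the quota is fixed and power is measured by the probabilistic Penrose–Banzhaf index. They asked about the other two goals, the Shapley–Shubik and normalized Penrose–Banzhaf indices, and the model in which the quota is a fraction, given in the input, of the current total weight. We determine the complexity of all thirty resulting problems for weights encoded in binary. Twenty-eight are $\mathrm{NP}^{\mathrm{PP}}$-complete. The two exceptions concern the Shapley–Shubik index with a fixed quota: increasing it is NP-complete, and nondecreasing it is coNP-complete.

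## 1 Introduction

In a weighted voting game (WVG), a proposal passes if the total weight of its supporters reaches a quota. Councils of states and shareholder meetings decide in this way. Since weight can be a poor guide to influence, players are compared by power indices. The best known are the Shapley–Shubik index [18], the normalized Penrose–Banzhaf index [2, 15], and its probabilistic variant [4].

A player's power can be changed by interfering with the game, for example by altering the quota [19] or by merging or splitting players [1, 16]. Rey and Rothe [17] initiated the study of control by adding or deleting players. They placed these problems in $\mathrm{NP}^{\mathrm{PP}}$ and proved NP- or coNP-hardness for several deletion problems. Kaczmarek and Rothe [9] strengthened some of these bounds and introduced a model in which the quota changes in proportion to the total weight. They later settled control by adding players for the Shapley–Shubik and probabilistic Penrose–Banzhaf indices with a fixed quota [10].

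The work closest to ours is their paper on deleting players [11]. It proves $\mathrm{NP}^{\mathrm{PP}}$-completeness for the three starred entries of Table 1 and poses the others as open problems. We resolve all twenty-seven of them, and our proof also covers the three known cases.

**Table 1.** Each problem is complete for the class shown. Starred entries are due to [11].

| Quota | Index | Decrease | Nonincrease | Maintain | Nondecrease | Increase |
|---|---|---|---|---|---|---|
| fixed | probabilistic Penrose–Banzhaf | $\mathrm{NP}^{\mathrm{PP}}$ ★ | $\mathrm{NP}^{\mathrm{PP}}$ ★ | $\mathrm{NP}^{\mathrm{PP}}$ ★ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| fixed | normalized Penrose–Banzhaf | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |
| fixed | Shapley–Shubik | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | **coNP** | **NP** |
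| changing | each of the three | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ | $\mathrm{NP}^{\mathrm{PP}}$ |

The two exceptions have a structural reason. A player who has some power but no veto can always gain Shapley–Shubik power from a single deletion, while a veto player can never gain from any deletion. For these two goals, deleting players is therefore easier than adding them, unless the polynomial hierarchy collapses. We also show that for every constant budget, each of the other twenty-eight problems is complete for PP or $\mathrm{C_=P}$.

As pointed out in [11], the difficulty with deletion is that every auxiliary player of a reduction may be deleted too. We deal with this by hiding the reduction in an exponentially small perturbation of a symmetric game. The effect of deleting an auxiliary player can then be read off from the symmetric game. The effect of deleting certain light players, by contrast, is determined by the perturbation, which we can prescribe exactly.

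Section 2 contains the definitions and this construction. Section 3 presents the complexity results, and Section 4 lists open questions. The proof for a changing quota is given in the appendix.

## 2 Preliminaries

We begin with the games and the three indices.

**Definition 1.** A *weighted voting game* $\mathcal G$ consists of a player set $N$, nonnegative integer weights $w_i$ for $i\in N$, and a quota $q$. Write $w(S)=\sum_{i\in S}w_i$. A coalition $S\subseteq N$ *wins*, written $v(S)=1$, if $w(S)\ge q$. Otherwise $v(S)=0$. Player $i$ is *pivotal* for $S\subseteq N\setminus\{i\}$ if $v(S\cup\{i\})-v(S)=1$. It is *null* if it is never pivotal, and a *veto player* if it is pivotal for $N\setminus\{i\}$.

**Definition 2.** Let $\eta_i$ be the number of coalitions for which $i$ is pivotal, and let $\eta=\sum_i\eta_i$. The *probabilistic Penrose–Banzhaf*, *normalized Penrose–Banzhaf*, and *Shapley–Shubik* indices are
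$$
\beta(\mathcal G,i)=\frac{\eta_i}{2^{|N|-1}},\qquad
\bar\beta(\mathcal G,i)=\frac{\eta_i}{\eta},\qquad
\varphi(\mathcal G,i)=\sum_{S:\ i\text{ pivotal for }S}\frac{|S|!\,(|N|-1-|S|)!}{|N|!},
$$
with $\bar\beta=0$ if $\eta=0$.

Let $\mathcal G_{\setminus M}$ be the game left after deleting the players in $M$. With a *fixed quota*, its quota is still $q$. With a *changing quota* [9], the input specifies a rational $r\in(0,1]$, and the quotas of $\mathcal G$ and $\mathcal G_{\setminus M}$ are $r\,w(N)$ and $r\,w(N\setminus M)$. All numbers are encoded in binary. For an index $\psi$, we study the following problem [17].

> **Control-by-Deleting-Players-to-Decrease-$\psi$**
>
> **Given:** A WVG $\mathcal G$, a player $p\in N$, and a budget $k$ with $1\le k<|N|$.
>
> **Question:** Is there a set $M\subseteq N\setminus\{p\}$ with $1\le|M|\le k$ and $\psi(\mathcal G_{\setminus M},p)<\psi(\mathcal G,p)$?

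The goals *nonincrease*, *maintain*, *nondecrease*, and *increase* replace $<$ by $\le$, $=$, $\ge$, and $>$.

**Example 1.** Take weights $1,1,2$ and quota $3$, and let $p$ be the first player. Then $(\beta,\bar\beta,\varphi)=(\frac14,\frac15,\frac16)$. Deleting the second player raises all three indices to $\frac12$. Deleting the third player instead makes $p$ null if the quota is fixed. If the quota changes, with $r=\frac34$, that deletion also raises all three indices to $\frac12$.

### Counting classes

Hardness refers to polynomial-time many-one reductions. GapP is the class of differences of two #P functions. It contains the polynomial-time computable integer functions and is closed under subtraction, uniform sums of exponentially many terms, and uniform products of polynomially many terms. The classes PP and $\mathrm{C_=P}$ consist of the sets $\{I:g(I)>0\}$ and $\{I:g(I)=0\}$, respectively, for $g\in\mathrm{GapP}$ [6].

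All thirty control problems lie in $\mathrm{NP}^{\mathrm{PP}}=\mathrm{NP}^{\#\mathrm P}$: guess $M$ and compute both indices with the oracle. We reduce from the following $\mathrm{NP}^{\mathrm{PP}}$-complete problem [10, Lemma 1].

> **E-Exact-SAT**
>
> **Given:** A Boolean formula and integers $a$ and $\ell$.
>
> **Question:** Does some assignment to the first $a$ variables have exactly $\ell$ satisfying extensions?

### Formulas for the indices

For a function $F$ on the subsets of $A$, let
$$
\langle F\rangle_{A,\tau}=\sum_{Y\subseteq A}\tau^{|Y|}(1-\tau)^{|A\setminus Y|}F(Y).
$$
We omit $\tau$ when it is $\frac12$. The Möbius coefficients $\widehat F(J)=\sum_{Y\subseteq J}(-1)^{|J\setminus Y|}F(Y)$ satisfy $F(Y)=\sum_{J\subseteq Y}\widehat F(J)$. Taking expectations term by term gives
$$
\langle F\rangle_{A,\tau}=\sum_{J\subseteq A}\tau^{|J|}\widehat F(J),\qquad
\big\langle(2|Y|-|A|)F(Y)\big\rangle_A=\sum_{J\subseteq A}|J|\,2^{-|J|}\widehat F(J).\tag{1}
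$$

For $\psi\in\{\beta,\varphi\}$ we use Owen's integral form [14],
$$
\psi(\mathcal G,p)=\int\big\langle v(S\cup\{p\})-v(S)\big\rangle_{N\setminus\{p\},\tau}\,d\mu(\tau).\tag{2}
$$
Here $\mu$ is the point mass at $\frac12$ for $\beta$ and the uniform measure on $[0,1]$ for $\varphi$. Put $m(a,b)=\int\tau^a(1-\tau)^b\,d\mu$. This equals $2^{-a-b}$ for $\beta$ and $a!\,b!/(a+b+1)!$ for $\varphi$. In both cases,
$$
m(a,b)=m(b,a),\qquad m(a+1,b)+m(a,b+1)=m(a,b).
$$

Let $\gamma(\mathcal G)=\langle v\rangle_N$ and $\iota(\mathcal G)=\eta/2^{|N|}$. The number $\eta_i$ is the number of winning coalitions with $i$ minus the number without $i$. Hence, as in [4],
$$
\iota(\mathcal G)=\big\langle(2|S|-|N|)\,v(S)\big\rangle_N,\qquad
\bar\beta=\frac{\beta}{2\iota}\quad\text{if }\iota>0.\tag{3}
$$

Finally, $\mathrm{Sym}(n,t)$ is the $n$-player game in which exactly the coalitions of size at least $t$ win. For $1\le t\le n$, each of its players has $\varphi=\bar\beta=1/n$ and $\beta=\binom{n-1}{t-1}2^{1-n}$. Adding null players changes none of $\beta,\bar\beta,\varphi,\iota$.

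### From circuits to weights

Our transformation uses two familiar devices. One stores equations in separate digits of the weights [12, 10]. The other fixes the size of the relevant coalitions by a large common summand (compare [3, 5]).

**Lemma 1.** *Let $\Gamma$ be a Boolean circuit whose inputs are a bit $b$, a binary number $u\in\{0,\dots,U-1\}$, where $U$ is a power of two, and a string $y$. There is a number $z=O(|\Gamma|)$ with the following property. Given $n,t$ with $z\le t\le n-z$, one can compute, in time polynomial in $|\Gamma|+n$, positive integer weights for a set $R$ of $n$ players, a player $p_0\in R$, and a positive integer $q$. For some family $\mathcal E$ of at most $2^z$ subsets of $R$, each of size $t$, and all real $s\in[0,U)$:*

*(a) If $S\subseteq R$ and $S\notin\mathcal E$, then $w(S)+s\ge q$ if and only if $|S|\ge t$.*

*(b) For $b\in\{0,1\}$, the number of $S\in\mathcal E$ with $|S\cap\{p_0\}|=b$ and $w(S)+s\ge q$ is*
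$$
\kappa_b+\big|\{(u,y):u\le s,\ \Gamma(b,u,y)=1\}\big|,
$$
*where $\kappa_b$ does not depend on $s$.*

*Both statements remain true if an integer $H\ge0$ is added to every weight and $tH$ is added to $q$.*

*Proof.* We may assume that all gates are NAND gates. Introduce a 0/1 variable for each input bit and each gate. For a gate $c$ with inputs $a,a'$, introduce a further variable $d$ and the equation $a+a'+2c+d=3$. This forces $c=\mathrm{NAND}(a,a')$ and determines $d$. Require the output to equal $1$. Finally, for every variable $x$ so far, add a variable $\bar x$ and the equation $x+\bar x=1$.

Let $z$ be the total number of variables. The solutions correspond bijectively to the inputs accepted by $\Gamma$, and each solution has exactly $z/2$ ones. Write the equations as $E_1=\dots=E_g=0$. On 0/1 vectors we have $|E_i|\le3$. Thus $E=\sum_i10^iE_i$ vanishes exactly on the solutions, and $|E|\le10^{g+1}$.

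The set $R$ consists of one player per variable, a group $R^+$ of $t-z/2$ players, and a group $R^-$ of $n-t-z/2$ players. Let $p_0$ be the player of the input bit $b$. A coalition $S$ assigns $1$ to the variables it contains, which defines $E(S)$ and $u(S)$. Put
$$
D(S)=|R^+\setminus S|+|R^-\cap S|,\qquad Z=U(10^{g+1}+2),
$$
$$
\Lambda(S)=(n+2)Z\,(|S|-t)+Z\,D(S)+U\,E(S)-u(S).
$$
For $s\in[0,U)$ we have $|UE(S)-u(S)+s|<Z$. Since $\Lambda$ is affine in the indicator vector of $S$, we can write $\Lambda(S)=w(S)-q$. Every weight exceeds $(n+2)Z-3Z\ge0$.

Let $\mathcal E=\{S:|S|=t,\ D(S)=0\}$. Its members are determined by their variable players, so $|\mathcal E|\le2^z$. As $0\le D(S)\le n$, the number $\Lambda(S)+s$ is negative if $|S|<t$. It is positive if $|S|\ge t$ and $S\notin\mathcal E$. This proves (a) and also $q>0$.

Now let $S\in\mathcal E$, so that $\Lambda(S)+s=UE(S)-u(S)+s$. If $E(S)\ne0$, this has the sign of $E(S)$ for every $s\in[0,U)$. If $E(S)=0$, it is nonnegative exactly when $u(S)\le s$. Every solution, together with $R^+$, gives one member of $\mathcal E$ with $E(S)=0$, and all such members arise in this way. This proves (b).

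The final modification adds $H(|S|-t)$ to $\Lambda(S)$, which affects neither statement. ∎

We call the players in $R$ *regular*. The number $s$ will be supplied by additional light players. We specify its effect as follows.

**Definition 3.** A *program* assigns to an input $I$ and a number $n$ in binary:

- a list of *states* $\sigma_0,\dots,\sigma_T$, possibly exponentially long;
- integer *thresholds* $0=u_0<u_1<\dots<u_T<u_{T+1}=U$, where $U$ is a power of two;
- integer functions $B,P_0,P_1$ on the states, where $B$ is strictly increasing along the list.

We require that $U$ and $B$ be polynomial-time computable and that $P_0,P_1\in\mathrm{GapP}$. Given $u$, it must also be possible in polynomial time to decide whether $u=u_i$ for some $1\le i\le T$ and, if so, to compute $\sigma_{i-1}$ and $\sigma_i$. A real number $s\in[u_i,u_{i+1})$ *selects* $\sigma_i$.

**Lemma 2.** *Fix a program, a polynomially bounded function $k=k(I)$, and one of the rules $t=n/5$, $t=4n/5$, $n=2t+1$, or $n=2t+2$. In time polynomial in $|I|$, one can compute integers $n,t$, an integer $C>0$, and weights and a quota as in Lemma 1 such that $z+k\le\sqrt n$ and the number in Lemma 1(b) equals*
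$$
F_b(\sigma)=C\,B(\sigma)+P_b(\sigma)
$$
*up to an additive term independent of $s$. Here $\sigma$ is the state selected by $s$. Moreover, $n$ can be made larger than any prescribed constant.*

*Proof.* Write $P_b(\sigma_i)-P_b(\sigma_{i-1})=f^+-f^-$ with $f^\pm\in\#\mathrm P$. Choose $C=2^{\pi}$, where $\pi$ is polynomial in $|I|$ and the length of $n$, so that $f^-$ counts witnesses of length $\pi$ for both values of $b$. Then $C-f^-$ counts the nonwitnesses. Consequently,
$$
F_b(\sigma_i)-F_b(\sigma_{i-1})=f^++(C-f^-)+C\big(B(\sigma_i)-B(\sigma_{i-1})-1\big)
$$
is a #P function. We can therefore build a circuit $\Gamma$ that accepts this many strings $y$ when $u=u_i$ with $1\le i\le T$, and none for other $u$.

The size of $\Gamma$ is polynomial in $|I|+\log n$. So a sufficiently large $n$ of the appropriate residue class, polynomial in $|I|$, satisfies $z+k\le\sqrt n$ and $z\le t\le n-z$. Apply Lemma 1. The count in (b) telescopes to $F_b(\sigma)-F_b(\sigma_0)$. ∎

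All asymptotic estimates below have absolute constants, and we take $n$ large enough for them.

Our games contain a set $X=\{1,\dots,k\}$ of *choice players*. When $M\subseteq X$ is deleted, we always write $A=X\setminus M$. The symbol $\doteq$ denotes equality up to an additive term independent of $M$.

**Lemma 3.** *Let $\mathcal G$ have player set $R\cup X$, with $R$ as in Lemma 2. Suppose that for all $M\subseteq X$ and $Y\subseteq A$ there is an $s\in[0,U)$ such that, for every $S\subseteq R$, the coalition $S\cup Y$ wins in $\mathcal G_{\setminus M}$ exactly when $w(S)+s\ge q$. Regard $F_b$ as a function of $Y$ through the state selected by $s$. Then, for $\psi\in\{\beta,\varphi\}$,*
$$
\psi(\mathcal G_{\setminus M},p_0)\doteq\int\Big(\tau^{t-1}(1-\tau)^{n-t}\langle F_1\rangle_{A,\tau}-\tau^t(1-\tau)^{n-t-1}\langle F_0\rangle_{A,\tau}\Big)d\mu,\tag{4}
$$
$$
\gamma(\mathcal G_{\setminus M})\doteq2^{-n}\langle F_0+F_1\rangle_A,\qquad
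\iota(\mathcal G_{\setminus M})\doteq2^{-n}\big\langle(2t-n+2|Y|-|A|)(F_0+F_1)\big\rangle_A.\tag{5}
$$
*Furthermore, keep the quota fixed and delete at most $k$ players other than $p_0$, of whom $j\ge0$ are regular. Then $\iota$ and all three indices of $p_0$ are within a factor $1\pm2^{-\Omega(n)}$ of their values in $\mathrm{Sym}(n-j,t)$.*

*Proof.* Group the terms of (2) by their regular part $S$. The coefficient of $\langle v(S\cup Y)\rangle_{A,\tau}$ is $\tau^{|S|-1}(1-\tau)^{n-|S|}$ if $p_0\in S$, and $-\tau^{|S|}(1-\tau)^{n-1-|S|}$ otherwise. For $S\notin\mathcal E$, the value $v(S\cup Y)$ depends on neither $Y$ nor $M$. Summing over $S\in\mathcal E$ with Lemma 2 gives (4). The same grouping gives (5), using (3) and $\langle2|Y|-|A|\rangle_A=0$.

For the last claim, put $n'=n-j$ and $c=\binom{n'-1}{t-1}$. Then $c\ge2^{\min(t-1,\,n'-t)}\ge2^{n/5-k}$. In $\mathrm{Sym}(n',t)$ we have $\psi=c\,m(t-1,n'-t)$ and $\iota=c\,n'2^{-n'}$. Only sets $S\in\mathcal E$ cause deviations. Each changes $\iota$ by at most $(n+k)2^{-n'}$, and changes $\psi$ by at most
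$$
\max\{m(t-1,n'-t),\,m(t,n'-t-1)\}=O\big(m(t-1,n'-t)\big).
$$
The relative errors are thus $O(2^z/c)=2^{-\Omega(n)}$. The claim for $\bar\beta$ follows from (3). ∎

## 3 Complexity of Control by Deleting Players

We first isolate what the reductions have to achieve.

**Definition 4.** A *test function* is a GapP function $h(A)=h(I,A)$, defined for $A\subseteq X=\{1,\dots,k\}$, such that $h(X)=0$ and $h(\{i\})=h(\emptyset)$ for all $i$. Here $k=k(I)\ge3$ is polynomially bounded and polynomial-time computable. We call $h$ *strict* if $h(A)\neq0$ for all $A\ne X$.

Let $X\subseteq N\setminus\{p\}$. The index $\psi$ of $p$ *follows $h$ upward* in $\mathcal G$ if, for every $M\subseteq N\setminus\{p\}$ with $1\le|M|\le k$,
$$
\operatorname{sgn}\big(\psi(\mathcal G_{\setminus M},p)-\psi(\mathcal G,p)\big)=
\begin{cases}\operatorname{sgn}h(X\setminus M)&\text{if }M\subseteq X,\\ +1&\text{otherwise.}\end{cases}
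$$
It *follows $h$ downward* if the same holds with the right-hand side negated.

**Lemma 4.** *Fix an index $\psi$ and a quota model.*

*(a) If, for every test function $h$, a game in which $\psi$ follows $h$ upward can be computed from $I$ in polynomial time, then decreasing, nonincreasing, and maintaining $\psi$ are $\mathrm{NP}^{\mathrm{PP}}$-hard.*

*(b) If the same holds downward for every strict test function, then increasing and nondecreasing $\psi$ are $\mathrm{NP}^{\mathrm{PP}}$-hard.*

*Proof.* Given an instance of E-Exact-SAT, let the budget be $k=a+3$. If $A\cap\{a+1,a+2,a+3\}=\{a+1,a+2\}$, read $A\cap\{1,\dots,a\}$ as an assignment and put $h(A)=(\xi-\ell)^2$, where $\xi$ is its number of satisfying extensions. Put $h(X)=0$, and $h(A)=1$ for all remaining sets. Let $h'(X)=0$ and $h'(A)=2h(A)-1$ for $A\ne X$. Both $h$ and $h'$ are test functions, and $h'$ is strict.

For a yes-instance, some $A\neq X$ has $h(A)=0$ and $h'(A)<0$. For a no-instance, $h$ and $h'$ are positive on all $A\ne X$. Following $h$ upward thus gives a reduction to maintaining. Following $h'$ upward gives reductions to decreasing and nonincreasing. Following $h'$ downward gives reductions to increasing and nondecreasing. ∎

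**Theorem 5.** *With a fixed quota, control by deleting players is $\mathrm{NP}^{\mathrm{PP}}$-complete for all five goals for $\beta$ and for $\bar\beta$, and for the goals of decreasing, nonincreasing, and maintaining $\varphi$.*

*Proof.* Let $h$ be a test function. We construct the games required by Lemma 4.

Give choice player $i$ the weight $2^{i-1}$, and let $U=2^k$. The states are the sets $Y\subseteq X$, ordered by weight. The threshold of $Y$ is $w(Y)$, and $B(Y)=w(Y)$. Once $t$, $P_0$, and $P_1$ are specified, Lemma 2 yields a game $\mathcal G$ on $R\cup X$ with quota $q$. Lemma 3 applies with $s=w(Y)$. The functions $P$ below are given by their Möbius coefficients, and they belong to GapP by its closure properties.

**Case 1: $\beta$, upward and downward.** Let $p=p_0$ and $\widehat P(J)=2^{|J|}\widehat h(J)$. For $\varepsilon\in\{1,-1\}$, take
$$
F_1=Cw+\varepsilon P,\qquad F_0=Cw-\varepsilon P.
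$$
By (4) and (1),
$$
\beta(\mathcal G_{\setminus M},p)\doteq\varepsilon\,2^{2-n}h(A)\qquad(M\subseteq X).
$$
Since $h(X)=0$, the right-hand side is exactly the change in power.

Let $\beta_j$ be the index of a player in $\mathrm{Sym}(n-j,t)$. For $0\le j<k$,
$$
\frac{\beta_{j+1}}{\beta_j}=\frac{2(n-j-t)}{n-j-1}.
$$
This ratio is $\frac85+o(1)$ for $t=n/5$ and $\frac25+o(1)$ for $t=4n/5$. By Lemma 3, every deletion within the budget that includes a regular player raises the index for the first choice of $t$ and lowers it for the second. Hence $\beta$ follows $h$ upward for $(\varepsilon,t)=(1,n/5)$ and downward for $(\varepsilon,t)=(-1,4n/5)$.

**Case 2: $\varphi$ and $\bar\beta$, upward.** Let $p=p_0$ and $n=2t+1$. For $\psi\in\{\beta,\varphi\}$ and $0\le j\le k$, define
$$
\lambda_j=2^j\quad\text{if }\psi=\beta,\qquad
\lambda_j=\prod_{i=1}^j(2t+i)\prod_{i=j+1}^k(t-1+i)\quad\text{if }\psi=\varphi.
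$$
These integers are computable in time polynomial in $k+\log n$. In both cases, $c=\lambda_j\,m(t-1+j,t)$ is positive and independent of $j$. Let $\widehat P(J)=\lambda_{|J|}\widehat h(J)$, and take $F_1=Cw+P$ and $F_0=Cw-P$.

For $M\subseteq X$, the terms $Cw$ contribute
$$
C\,w(A)\big(m(t,t+1)-m(t+1,t)\big)=0
$$
to (4). The remaining terms give
$$
\psi(\mathcal G_{\setminus M},p)\doteq\int\tau^{t-1}(1-\tau)^t\langle P\rangle_{A,\tau}\,d\mu
=\sum_{J\subseteq A}\lambda_{|J|}\widehat h(J)\,m(t-1+|J|,t)=c\,h(A).
$$

For $\bar\beta$, use the game constructed for $\psi=\beta$. We have $F_0+F_1=2Cw$, and $\widehat w$ is supported on singletons. So (5) and (1) give
$$
\iota(\mathcal G_{\setminus M})\doteq2^{1-n}C\sum_{J\subseteq A}(|J|-1)2^{-|J|}\widehat w(J)=0.
$$
Deleting choice players therefore leaves $\iota$ exactly unchanged. By (3), the change in $\bar\beta$ has the sign of $h(A)$.

If the deleted set contains $j\ge1$ regular players, Lemma 3 shows that $\varphi$ and $\bar\beta$ move from $(1\pm2^{-\Omega(n)})/n$ to $(1\pm2^{-\Omega(n)})/(n-j)$. This is a strict increase.

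**Case 3: $\bar\beta$, downward.** Let $h$ be strict, and put $t=4n/5$ and $K=2t-n+1$. Take $F_0=F_1=Cw+P$, where
$$
\widehat P(J)=\frac{2^{|J|}\,k!}{|J|-1}\,\widehat h(J)\quad\text{for }|J|\ge2,\qquad\widehat P(J)=0\quad\text{otherwise}.
$$
We first study the quantity $\Phi=K\gamma-\iota$. For $M\subseteq X$, equations (5) and (1) yield
$$
\Phi(\mathcal G_{\setminus M})\doteq2^{1-n}\sum_{J\subseteq A}(1-|J|)2^{-|J|}\big(C\widehat w(J)+\widehat P(J)\big)\doteq-2^{1-n}k!\,h(A).\tag{6}
$$
The last step uses $\widehat h(\{i\})=0$.

For an arbitrary $M\subseteq R\cup X$ containing $j$ regular players, and $A=X\setminus M$, equation (3) gives
$$
\Phi(\mathcal G_{\setminus M})=2^{j-n}\sum_{\substack{S\subseteq R\setminus M\\|S|\ge t}}\Big\langle\big(1-j-2(|S|-t)-(2|Y|-|A|)\big)\,v(S\cup Y)\Big\rangle_A.
$$
Monotonicity implies $\langle(2|Y|-|A|)v(S\cup Y)\rangle_A\ge0$. Hence
$$
\Phi(\mathcal G_{\setminus M})\le0\qquad\text{if }j\ge1.\tag{7}
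$$
For $M=\emptyset$, each $S\in\mathcal E$ contributes at least $-k$ to the sum, and each other $S$ contributes $1-2(|S|-t)$. Using $\binom n{t+i}\le4^{-i}\binom nt$ and $\sum_{i\ge1}(2i-1)4^{-i}=\frac59$, we obtain
$$
2^n\Phi(\mathcal G)\ge\frac49\binom nt-(k+1)2^z>0.\tag{8}
$$

Now extend $\mathcal G$ to a game $\mathcal G^*$. Add $K$ *guards* of weight $q$ each. Add the distinguished player $p$, whose weight $w_p$ is one more than the total weight of all others. Set the quota to $w_p+q$. A coalition wins exactly if it contains $p$ and also contains a guard or a winning coalition of $\mathcal G$.

Suppose that after a deletion, $K'$ guards remain and the remainder of $\mathcal G$ has parameters $\gamma',\iota',\Phi'$. Unprimed symbols refer to $\mathcal G$ itself. Monotonicity gives $\gamma'\le\gamma$. Count the coalitions for which each player is pivotal, and divide by the number of coalitions in the remainder of $\mathcal G$. The result is $2^{K'}-1+\gamma'$ for $p$, it is $1-\gamma'$ for each guard, and it is $\iota'$ for all other players together. Thus the new normalized index of $p$ is $1/(1+Q')$, where
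$$
Q'=\frac{K'(1-\gamma')+\iota'}{2^{K'}-1+\gamma'}.
$$
By (8), the value before deletion satisfies
$$
0\le Q=\frac{K-\Phi}{2^K-1+\gamma}<\frac K{2^K-1}.
$$
There are three kinds of deletions within the budget.

- *A guard is deleted.* Then $1\le K'\le K-1$. Also $\gamma=o(1)$, because winning in $\mathcal G$ requires $4n/5$ regular players. Therefore
$$
Q'\ge\frac{K'(1-\gamma)}{2^{K'}}\ge\frac{(K-1)(1-\gamma)}{2^{K-1}}=(2-o(1))\frac K{2^K}>Q.
$$

- *A regular player is deleted, but no guard.* By (7) and (8), $\Phi'\le0<\Phi$. Together with $\gamma'\le\gamma$, this gives $Q'>Q$.

- *Only choice players are deleted.* By (6),
$$
(2^K-1+\gamma')(Q'-Q)=2^{1-n}k!\,h(A)-Q(\gamma'-\gamma).
$$
Only sets in $\mathcal E$ affect $\gamma'-\gamma$, so $|Q(\gamma'-\gamma)|\le K2^{z-n}/(2^K-1)<2^{-n}$. As $h(A)$ is a nonzero integer, $Q'-Q$ has the sign of $h(A)$.

Since $1/(1+Q')$ decreases in $Q'$, the index $\bar\beta$ of $p$ follows $h$ downward in $\mathcal G^*$. Lemma 4 completes the proof. ∎

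We turn to the two remaining goals for the Shapley–Shubik index. The NP-hardness below is due to Rey and Rothe [17]. We include a short proof because the coNP-hardness proof builds on it.

**Theorem 6.** *With a fixed quota and any budget $1\le k<|N|$:*

*(a) The index $\varphi$ of $p$ can be increased if and only if $p$ is neither null nor a veto player. This problem is NP-complete.*

*(b) It can be nondecreased if and only if $p$ is not a veto player or some other player is null. This problem is coNP-complete.*

*Proof.* Let $n=|N|$ and $\delta=v(N)-v(N\setminus\{p\})$. We use a known recursion for the Shapley value (see [8, 13]):
$$
\sum_{i\ne p}\varphi(\mathcal G_{\setminus\{i\}},p)=n\,\varphi(\mathcal G,p)-\delta.\tag{9}
$$
To verify it, consider a coalition of size $s<n-1$ for which $p$ is pivotal. It survives $n-1-s$ single deletions and contributes $s!\,(n-2-s)!/(n-1)!$ after each. The total is $n$ times its original contribution. The coalition $N\setminus\{p\}$ originally contributes $\delta/n$ and survives no deletion.

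Suppose $\delta=0$. By (9), the average index after one deletion is $\frac n{n-1}\varphi(\mathcal G,p)$. So some single deletion increases the index unless $p$ is null. A null player stays null under every deletion.

Suppose $\delta=1$. All coalitions without $p$ lose, so (2) gives
$$
\varphi(\mathcal G,p)-\varphi(\mathcal G_{\setminus M},p)=\int_0^1\big\langle v(S\cup\{p\})-v((S\setminus M)\cup\{p\})\big\rangle_{N\setminus\{p\},\tau}\,d\tau.
$$
Every term is nonnegative, and all terms vanish exactly when every member of $M$ is null. This proves both characterizations.

Being a veto player can be checked in polynomial time, and a player is certified to be nonnull by one coalition. Hence problem (a) is in NP. Problem (b) is in coNP, using one such coalition per player.

For hardness, take an instance $(s_1,\dots,s_d;\alpha)$ of the NP-complete problem SubsetSum [12], with positive sizes and $1\le\alpha<\sum_is_i$. Consider the weights $1,2s_1,\dots,2s_d$ and the quota $2\alpha+1$. The player of weight $1$ has no veto, and it is nonnull exactly if some subset of the sizes sums to $\alpha$. Taking it as $p$ proves NP-hardness of (a).

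For (b), add a new distinguished player of weight $2+2\sum_is_i$ and raise the quota by the same amount. This player has a veto. If any player is null, then so is the lightest one. A null player therefore exists exactly if no subset sums to $\alpha$. ∎

These exceptions disappear when the quota changes. The next theorem is proved in the appendix.

**Theorem 7.** *With a changing quota, where the ratio $r$ is part of the input, control by deleting players is $\mathrm{NP}^{\mathrm{PP}}$-complete for all five goals and each of $\beta$, $\bar\beta$, and $\varphi$.*

Because our constructions are not tied to a particular test function, they also settle the case of a constant budget.

**Corollary 8.** *Fix the budget to any constant $k_0\ge1$. Among the twenty-eight problems of Theorems 5 and 7, those with the goal of maintaining become $\mathrm{C_=P}$-complete, and all others become PP-complete.*

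*Proof.* There are polynomially many sets $M$. For each, clearing denominators gives a GapP function with the same sign as the change in power. (For $\bar\beta$, replace a denominator $\eta=0$ by $1$. This case is recognized by $v(\emptyset)=v(N)$.) Power can be maintained exactly if the product of these functions is zero, which is a $\mathrm{C_=P}$ condition. The other problems lie in PP because PP is closed under polynomial-time truth-table reductions [7].

For hardness, let $g\in\mathrm{GapP}$ and $k=\max(3,k_0)$. For all $A\ne X$, put $h(A)=g(I)^2$ for the goal of maintaining, and $h(A)=1-2g(I)$ for the other goals. The latter test function is strict. Use the game following $h$ in the direction specified in Lemma 4. The goal can then be reached within budget $k_0$ exactly if $g(I)=0$ or $g(I)>0$, respectively. ∎

## 4 Conclusions

We have classified control by deleting players for three power indices, five goals, and two quota models. All thirty problems are $\mathrm{NP}^{\mathrm{PP}}$-complete, except for increasing and nondecreasing the Shapley–Shubik index with a fixed quota, which are complete for NP and coNP.

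Our $\mathrm{NP}^{\mathrm{PP}}$-hardness proofs use exponentially large weights and exponentially small changes of power. They do not determine the complexity of achieving a change by a substantial margin. In Theorem 7, the ratio $r$ depends on the instance, and the case of a ratio fixed in advance, such as exactly $\frac12$, remains open. It would also be interesting to know for which other indices an averaging identity like (9) makes some goals easier.

## A Full Proof of Theorem 7

Let $h$ be a test function. For each index we construct the games required by Lemma 4. We first describe what the upward and downward constructions share.

**States.** Let $n=2t+2$, and give choice player $i$ the weight $n8^i$. Consider the pairs $(Y,M)$ of disjoint subsets of $X$. Order them as ternary numbers: digit $i$ is $2$ if $i\in Y$, is $1$ if $i\in M$, and is $0$ otherwise, with digit $k$ most significant. Define
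$$
L_\theta(Y,M)=\sum_{i\in Y}8^i+\theta\sum_{i\in M}8^i.
$$
For $\theta\in[\frac15,\frac12]$, this function is strictly increasing in that order, since $8^i/5>\sum_{1\le i'<i}8^{i'}$. In particular, the numbers
$$
s_0(Y,M)=nL_{t/n}(Y,M)=w(Y)+\tfrac tn\,w(M)
$$
are strictly increasing multiples of $8$. Let $U$ be the least power of two exceeding $w(X)+3$.

**The ratio.** Given one of the programs specified below, apply Lemma 2. Let $W$ be the total weight of all players, including the one extra player of Case 2, and put $V=W+q$ and $H=4nV^2$. Add $H$ to every regular weight and set
$$
r=\frac{q+tH}{W+nH}\in(0,1].
$$
The initial quota is $q+tH$, so the conclusions of Lemmas 1 and 2 persist with this quota. Moreover,
$$
\Big|r-\frac tn\Big|=\frac{|nq-tW|}{n(W+nH)}\le\frac V{nH}.\tag{10}
$$

**Deleting only choice players.** Deleting $M\subseteq X$ lowers the quota by $r\,w(M)$. For $S\subseteq R$ and $Y\subseteq A$, the coalition $S\cup Y$ then wins exactly if $w(S)+s$ reaches the initial quota, where $s=w(Y)+r\,w(M)$. By (10),
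$$
0\le s\le w(X),\qquad|s-s_0(Y,M)|<1.\tag{11}
$$

**Deleting regular players.** Suppose the deleted set contains $j$ regular players, where $1\le j\le k$. By (10), the new quota differs by at most $2V$ from $\rho H$, where
$$
\rho=\frac{t(n-j)}n=\frac{n-j}2-1+\frac jn.
$$
Since $j\le\sqrt n$, the number $\rho$ has distance at least $1/n$ from every integer, and $\lceil\rho\rceil=\lfloor(n-j)/2\rfloor$. A coalition with $a$ regular players has weight in $[aH,aH+V]$. As $H/n>3V$, it wins exactly if $a\ge\lceil\rho\rceil$. Thus the new game is
$$
\mathrm{Sym}\big(n-j,\lfloor(n-j)/2\rfloor\big)\text{ on the regular players, with all other players null.}\tag{12}
$$

**Case 1: Upward.** Let $p=p_0$. The states are the pairs $(Y,M)$. Every state except the first has threshold $s_0(Y,M)-1$. By (11), $s$ selects $(Y,M)$.

Choose $\theta=\frac14$ for $\beta$ and $\bar\beta$, and $\theta=t/(4t+6)$ for $\varphi$. Both lie in $[\frac15,\frac12]$ for $t\ge6$. Let $d$ be the denominator of $\theta$, let $B=dL_\theta$, and take
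$$
F_1=CB+h(X\setminus M),\qquad F_0=CB-h(X\setminus M).
$$
For $M\subseteq X$ and $\psi\in\{\beta,\varphi\}$, equation (4) becomes
$$
\psi(\mathcal G_{\setminus M},p)\doteq Cd\Big(\alpha_1\sum_{i\in A}8^i+\theta\alpha_2\sum_{i\in M}8^i\Big)+m(t-1,t+1)\,h(A),
$$
where $\alpha_1=m(t,t+2)-m(t+1,t+1)$ and $\alpha_2=m(t-1,t+2)-m(t,t+1)$. For $\beta$, both coefficients vanish. For $\varphi$,
$$
\alpha_1=\frac{t!\,(t+1)!}{(2t+3)!},\qquad\alpha_2=\frac{2\,(t-1)!\,(t+1)!}{(2t+2)!},
$$
so $\alpha_1=\theta\alpha_2$. In either case the term in parentheses is independent of $M$, and the change in power has the sign of $h(A)$.

For $\theta=\frac14$, equations (5) and (1) give
$$
\iota(\mathcal G_{\setminus M})\doteq2^{1-n}Cd\Big(-\frac12\sum_{i\in A}8^i-\frac12\sum_{i\in M}8^i\Big)\doteq0.
$$
So the change in $\bar\beta$ also has the sign of $h(A)$.

Now suppose that $j\ge1$ regular players are deleted. By Lemma 3, the indices before deletion are within a factor $1\pm2^{-\Omega(n)}$ of those in $\mathrm{Sym}(n,t)$. By (12), $\varphi$ and $\bar\beta$ become $1/(n-j)$, so they increase.

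For $\beta$, put $a=\lfloor(n-j)/2\rfloor\le t$ and $b_a=\binom{2a}{a-1}4^{-a}$. By (12), the new index is $b_a$ if $n-j$ is odd, and $\binom{2a}a4^{-a}\ge b_a$ if $n-j$ is even. For $a\ge1$,
$$
\frac{b_{a+1}}{b_a}=\frac{(a+1)(2a+1)}{2a(a+2)}\le1.
$$
The new index is therefore at least
$$
b_t=\Big(1+\frac3{2t+1}\Big)\binom{2t+1}{t-1}2^{-2t-1}.
$$
This is $1+3/(n-1)$ times the value in $\mathrm{Sym}(n,t)$, so it exceeds the old index. Each of the three indices thus follows $h$ upward in its game.

**Case 2: Downward.** Let $h$ be strict. The distinguished player $p$ is now an extra player of weight $2$. The states are the triples $(Y,M,e)$, where $e\in\{0,1\}$ records whether $p$ is in the coalition. They are ordered first by $(Y,M)$ and then by $e$. Every state except the first has threshold $s_0(Y,M)+2e-1$. By (11), the number $s+2e$ selects $(Y,M,e)$.

Let $B$ be the position of a state in this list, and take
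$$
F_0=F_1=CB-e\,h(X\setminus M).
$$
Let $M\subseteq X$ and $Y\subseteq A$. By Lemma 1(a), $p$ can be pivotal for $S\cup Y$ only if $S\in\mathcal E$. By Lemma 2, the number of sets $S$ for which this happens is
$$
\sum_{b\in\{0,1\}}\big(F_b(Y,M,1)-F_b(Y,M,0)\big)=2\big(C-h(A)\big).
$$
All these sets have size $t$. For $\psi\in\{\beta,\varphi\}$, equation (2) therefore gives
$$
\psi(\mathcal G_{\setminus M},p)=2\big(C-h(A)\big)\,m(t,n-t).
$$
The initial index is positive, and its change has the sign of $-h(A)$.

Taking $M=\emptyset$ shows that $2C\le|\mathcal E|\le2^z$. Since $h$ is strict, every nonempty $M\subseteq X$ changes $\beta$ by a relative amount of at least $1/C\ge2^{-\sqrt n}$. On the other hand, by (3) and Lemma 1(a), $\iota$ differs from its value in $\mathrm{Sym}(n,t)$ by at most $(n+k+1)2^{z-n}$, both before and after the deletion. That value is $n\binom{n-1}{t-1}2^{-n}$, so the relative change of $\iota$ is $2^{-\Omega(n)}$. Hence $\bar\beta=\beta/(2\iota)$ moves in the same direction as $\beta$.

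Finally, if a regular player is deleted, then $p$ becomes null by (12), and all three indices drop to zero. All three therefore follow $h$ downward.

Lemma 4 now gives $\mathrm{NP}^{\mathrm{PP}}$-hardness of all fifteen problems. Membership was shown in Section 2. ∎
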